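# Minimax quadratic classification rules via projections and sample splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification between two normal populations on $\mathbb R^p$ whose means and covariance matrices are unknown and unrestricted. Our rule diagonalizes both sample covariance matrices on one part of the data, and fits the naive Bayes classifier to the resulting projections on the other part. We compare it with the minimax classifier that is told all parameters up to a well-conditioned linear change of variables. For every pair of populations, if the rule receives $5m$ extra observations per group and $N$ in total, its error exceeds that of this classifier by at most $C\{p\log(N/p)/m\}^{1/2}$, with $C$ universal. When the sample size is large relative to $p$, one closed-form rule is therefore asymptotically minimax over all affine invariant parameter spaces at once, at the cost of a vanishing fraction of the data. For sample sizes between $p$ and $p^2$ and nonvanishing Bayes error, we also find the minimax error exactly. It is the Bayes error after a positive-part shrinkage of the population eigenvalues.

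## 1 Introduction

Suppose that training samples are available from two populations $\mathcal N(\mu_g,\Sigma_g)$, $g=1,2$, on $\mathbb R^p$, and that a new observation must be assigned to one of them. If $\Sigma_1\neq\Sigma_2$, the optimal boundary has of order $p^2$ coefficients. Its plug-in estimate, quadratic discriminant analysis or QDA, needs a correspondingly large sample. Many datasets have a sample size $n$ between $p$ and $p^2$, where linear rules are biased and QDA is unstable (Wu and Hao, 2022).

Gaynanova and Wang (2019) proposed to apply QDA to two data-driven projections, a method that they call discriminant analysis via projections, or DAP. With known parameters it is worse than the Bayes rule, yet in their experiments it often beats estimates of the full quadratic rule. They attribute this to the need for only $\mathcal O(p)$ parameters. Wu and Hao (2022) optimize a single projection, and Wang and Wang (2026) treat several groups. These works leave a basic question open. Can a rule that fits $\mathcal O(p)$ parameters to data-driven projections be as good as anything that can be learned from the sample?

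The available optimality theory relies on structure. Das Gupta (1965) assumes equal covariance matrices. Cai and Zhang (2021) obtain minimax rates, up to logarithmic factors, under sparsity. Sifaou et al. (2020) and Luo et al. (2025) tune parametric families of quadratic rules for covariance matrices with finitely many spikes. Aoshima and Yata (2019) give conditions under which the errors of several quadratic rules vanish. To our knowledge, no rule has been shown to attain the minimax error for arbitrary pairs of normal populations with $p\ll n\ll p^2$, and the value of this error was not known.

We answer the question positively. Theorem 1 is a finite-sample oracle inequality against all classifiers, quadratic or not. It has no conditions on sparsity, rank, eigenvalues, separation or balance of the sample sizes. In particular, it covers populations that are perfectly separable in the limit but cannot be separated well from the available data. Theorem 2 gives a formula for the minimax error.

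The two ingredients of the rule are known. Simultaneous diagonalization for discrimination goes back to Okamoto (1961) and Fukunaga and Koontz (1970), and Loh (1991) shrinks two covariance matrices in the same basis. Abadir et al. (2014) and Lam (2016) estimate one covariance matrix by taking eigenvectors and variances from different subsamples. Our contribution is the optimality of the combination for classification. The benchmark, an oracle that knows the parameter up to a symmetry, is modelled on Orlitsky and Suresh (2015).

The proof borrows three ideas. Small entropy increments are used to obtain approximate normality by Reeves and Pfister (2019). Triangular transport is combined with concavity of the log-determinant by Rioul (2017). Data-dependent statistics are controlled through information by Russo and Zou (2016).

Section 2 defines the rule, Section 3 states the main results, and Section 4 discusses their limits. The proofs are in the Appendix.

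**Notation:** We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the $\ell_1$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. We use KL and TV for the Kullback–Leibler divergence and the total variation distance. The constants $c,C>0$ may change between lines. They are universal, except in the proof of Theorem 2.

## 2 Discriminant analysis via split projections

### 2.1 Review of quadratic discriminant analysis

Let $\theta=(P_1,P_2)$, where $P_g=\mathcal N(\mu_g,\Sigma_g)$ and $\Sigma_g$ is positive definite. Fix positive weights with $\pi_1+\pi_2=1$. A classifier $h:\mathbb R^p\to\{1,2\}$ has error
$$R_\theta(h)=\pi_1P_1(h=2)+\pi_2P_2(h=1),$$
and the Bayes error is $R^*(\theta)=\min_hR_\theta(h)$.

Let $\bar x_g$ and $S_g$ be the sample means and covariance matrices. Let $V=[v_1\dots v_p]$ be an invertible matrix for which $V^{\rm T}S_1V$ and $V^{\rm T}S_2V$ are diagonal. With more than $p$ observations per group, its columns are almost surely unique up to order and scale. Sample QDA then takes the form
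$$\underset{g\in\{1,2\}}{\rm argmin}\Big[\sum_{j=1}^p\Big\{\frac{(v_j^{\rm T}x-v_j^{\rm T}\bar x_g)^2}{v_j^{\rm T}S_gv_j}+\log v_j^{\rm T}S_gv_j\Big\}-2\log\pi_g\Big].\tag{1}$$
This is the naive Bayes rule for the projections $v_j^{\rm T}x$, fitted to the same data that selected them.

### 2.2 Modification of the sample rule

Suppose that group $g$ has $N_g$ observations. We set aside $m$ observations from each group, and compute $S_1$, $S_2$ and $V$ from the rest. Let $\widehat\mu_{gj}$ and $\widehat s_{gj}^{\,2}$ be the sample mean and variance of $v_j^{\rm T}x$ over the $m$ observations set aside from group $g$. The proposed rule is
$$\widehat h(x)=\underset{g\in\{1,2\}}{\rm argmin}\Big[\sum_{j=1}^p\Big\{\frac{(v_j^{\rm T}x-\widehat\mu_{gj})^2}{\widehat s_{gj}^{\,2}}+\log\widehat s_{gj}^{\,2}\Big\}-2\log\pi_g\Big].\tag{2}$$
It has the same computational order as (1), and it is invariant under invertible affine transformations of the data.

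Given $V$, rule (2) fits $4p$ parameters. Its target is the pair in which the projections have their true marginal distributions and are independent:
$$\theta_V=\{\mathcal N(\mu_1,D_1),\mathcal N(\mu_2,D_2)\},\qquad D_g=V^{-\rm T}{\rm diag}(V^{\rm T}\Sigma_gV)V^{-1}.$$

**Proposition 1.** *If $m>p$ and $N_1,N_2\ge2m$, then $\mathbb E|R_\theta(\widehat h)-R^*(\theta_V)|\le C(p/m)^{1/2}$ for every $\theta$.*

### 2.3 Connection with discriminant analysis via projections

Let $d=\bar x_1-\bar x_2$. Unpenalized DAP uses the members $t=0$ and $t=1$ of the family
$$\{tS_1+(1-t)S_2\}^{-1}d=\sum_{j=1}^p\frac{v_j^{\rm T}d}{v_j^{\rm T}\{tS_1+(1-t)S_2\}v_j}\,v_j .$$
The directions in (2) are the residues of this family at its poles. DAP saves parameters by keeping few projections, whereas (2) keeps $p$ projections and drops their interactions.

Keeping $o(p)$ projections cannot be optimal in general. If $\mu_1=\mu_2$ and $\Sigma_2=(1+tp^{-1/2})\Sigma_1$ with $t$ fixed, every projection of dimension $o(p)$ is asymptotically uninformative. In contrast, $R^*(\theta_V)=R^*(\theta)$ for every $V$, and this error is small for large $t$.

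## 3 Minimax optimality in high-dimensional settings

Let $\mathcal C(\theta)$ consist of the invertible affine images $\theta'$ of $\theta$ that satisfy $\mu_1'=0$ and $I/2\preceq\Sigma_1'\preceq2I$. Define
$$\mathcal R_{n_1,n_2}(\theta)=\inf_h\sup_{\theta'\in\mathcal C(\theta)}\mathbb E_{\theta'}R_{\theta'}(h),$$
where the infimum is over all, possibly randomized, rules trained on $n_g$ observations from group $g$. These rules may depend on $\theta$. They know the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, the position of the mean difference relative to its eigenvectors, the first mean, and the first covariance matrix up to a factor of two.

**Theorem 1.** *Let $m>p\ge1$ and $n_1,n_2\ge0$. Let $\widehat h$ be rule (2) with $N_g=n_g+5m$, and put $N=N_1+N_2$. For every $\theta$ and all weights $\pi_g$,*
$$\mathbb ER_\theta(\widehat h)\le\mathcal R_{n_1,n_2}(\theta)+C\varepsilon,\qquad\varepsilon=\{p\log(N/p)/m\}^{1/2}.$$

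Suppose that $n_1$ and $n_2$ are of the same order, and that $n=n_1+n_2$ satisfies $n/p\to\infty$. Then $m=\lceil(np)^{1/2}\rceil$ gives $\varepsilon\to0$ and $N_g/n_g\to1$.

The Bayes error, and the expected error of any affine invariant rule, are constant over affine images of $\theta$. This gives the following consequence.

**Corollary 1.** *In the setting of Theorem 1, let $h$ be any rule trained on $n_1$ and $n_2$ observations.*

*(i) For every parameter space $\Theta$ that is closed under invertible affine maps,*
$$\sup_{\theta\in\Theta}\{\mathbb ER_\theta(\widehat h)-R^*(\theta)\}\le\sup_{\theta\in\Theta}\{\mathbb ER_\theta(h)-R^*(\theta)\}+C\varepsilon .$$

*(ii) If $h$ is affine invariant, then $\mathbb ER_\theta(\widehat h)\le\mathbb ER_\theta(h)+C\varepsilon$ for every $\theta$.*

Part (i) allows arbitrary restrictions on the rank of $\Sigma_1-\Sigma_2$, the spectrum of $\Sigma_1^{-1}\Sigma_2$ and the Mahalanobis distances. Part (ii) covers linear discriminant analysis, QDA, unpenalized DAP and the rule of Wu and Hao (2022). It also covers shrinkage towards the pooled covariance matrix (Friedman, 1989), even with oracle tuning.

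No rule can satisfy Theorem 1 with $o(p)$ extra observations.

**Proposition 2.** *For every rule $h$ trained on at most $p-2$ observations and every $\alpha>0$, there is a $\theta$ with $\mathcal R_{0,0}(\theta)\le\alpha$ and $\mathbb ER_\theta(h)\ge\min_g\pi_g-\alpha$.*

**Remark 1.** *When $p$ exceeds the sample size, one can apply (2), with $m>s$, to each set $\mathcal A$ of $s$ variables and choose among the sets on $m$ further observations per group. Let $\theta_{\mathcal A}$ be the marginal pair. By Theorem 1 and Hoeffding's inequality, the expected error is at most $\min_{\mathcal A}\mathcal R_{n_1,n_2}(\theta_{\mathcal A})+C\{s\log(pN)/m\}^{1/2}$. The cost of this search is exponential in $s$.*

We next evaluate the minimax error along sequences with $p\to\infty$ and fixed weights. After an affine map,
$$P_1=\mathcal N(0,I),\qquad P_2=\mathcal N(\delta,I+\Delta),\qquad\Delta={\rm diag}(\gamma_1,\dots,\gamma_p),\quad\gamma_1\ge\dots\ge\gamma_p .$$

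**Assumption 1** (Sample sizes). *The ratio $n_1/n_2$ is bounded away from zero and infinity, $n/p\to\infty$ and $n/p^2\to0$.*

**Assumption 2** (Overlap). *The Bayes error $R^*(\theta)$ is bounded away from zero.*

Let $\sigma^2=p(n_1^{-1}+n_2^{-1})$ and $\bar\gamma=p^{-1}\sum_j\gamma_j$. Obtain $\widetilde\theta$ from $\theta$ by replacing each $\gamma_j$ with
$$\widetilde\gamma_j=\bar\gamma+\gamma_j(1-\sigma^2/\gamma_j^2)_+ .$$

**Theorem 2.** *Let Assumptions 1–2 hold. Let $\widehat h$ be rule (2) with $N_g=n_g$, $m/p\to\infty$ and $m/n\to0$. Then*
$$\mathcal R_{n_1,n_2}(\theta)=R^*(\widetilde\theta)+o(1),\qquad\mathbb ER_\theta(\widehat h)=R^*(\widetilde\theta)+o(1).$$

Here the rule needs no extra observations. The mean difference and the average eigenvalue are exploited in full, while eigenvalues with $|\gamma_j|\le\sigma$ contribute nothing else.

For example, let $\delta=0$ and $\pi_g=1/2$. Let $r\to\infty$ of the $\gamma_j$ equal $\pm tr^{-1/2}$, with $t>0$ and balanced signs, and let the others vanish. Up to $o(1)$, the Bayes error is $\Phi(-t/\sqrt8)$ and the minimax error is $\Phi\{-t(1-r\sigma^2/t^2)_+/\sqrt8\}$.

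The threshold and the shrinkage function are those of finite-rank spiked matrix models (Benaych-Georges and Nadakuditi, 2011; Donoho and Feldman, 2022). Theorem 2 shows that they limit every classifier, with no restriction on the rank.

## 4 Discussion

Once the sample is large relative to $p$, the avoidable error of QDA comes from using the same observations to choose the projections and to fit them. After splitting, $4p$ fitted parameters suffice to compete with any classifier.

When $n$ is proportional to $p$, Theorem 1 gives optimality only up to a constant factor in the sample size. We do not know whether the logarithm or the exponent in $\varepsilon$ can be improved. Theorem 1 covers $n$ of order $p^2$, but the formula in Theorem 2 does not. The proofs use normality, and they use the simultaneous diagonalization of two matrices, so the multi-group case remains open. We have not studied the rule empirically.

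# Appendix

## Appendix A Proofs of propositions

Let $\mathcal J$ be the group of the $2^p$ matrices $F=V^{-\rm T}JV^{\rm T}$, where $J$ is diagonal with entries $\pm1$. Then
$$FS_gF^{\rm T}=S_g,\qquad D_g=2^{-p}\sum_{F\in\mathcal J}F\Sigma_gF^{\rm T}.\tag{A.1}$$
Put $\eta=\max_g\|\Sigma_g^{-1/2}S_g\Sigma_g^{-1/2}-I\|_2$. Averaging $(1-\eta)\Sigma_g\preceq S_g\preceq(1+\eta)\Sigma_g$ over $\mathcal J$ gives the same inequalities with $D_g$ in place of $\Sigma_g$. Hence
$$\|\Sigma_g^{-1/2}D_g\Sigma_g^{-1/2}-I\|_2\le3\eta\qquad\text{if }\eta\le1/4.\tag{A.2}$$

*Proof of Proposition 1.* We may assume $m\ge Cp$. By Lemma 1, $\mathbb E\eta\le C(p/m)^{1/2}$.

The quadratic part of rule (2) is a combination of the matrices $v_jv_j^{\rm T}$, and the vectors $S_g^{1/2}v_j$ are orthogonal. In Lemma 3 with $M=S_g$, the matrix $U$ can therefore be taken to be such a combination too. Then ${\rm tr}\,U(D_g-\Sigma_g)=0$. With (A.2), this gives
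$$|R_\theta(\widehat h)-R_{\theta_V}(\widehat h)|\le C\eta .$$

Rule (2) is the Bayes rule for two fitted normal distributions $\widehat P_g$, so
$$0\le R_{\theta_V}(\widehat h)-R^*(\theta_V)\le2\max_g{\rm TV}\{\widehat P_g,\mathcal N(\mu_g,D_g)\}.$$
Writing $s_{gj}^2=v_j^{\rm T}\Sigma_gv_j$,
$$2\,{\rm KL}\{\widehat P_g,\mathcal N(\mu_g,D_g)\}=\sum_{j=1}^p\Big\{\frac{\widehat s_{gj}^{\,2}}{s_{gj}^2}-1-\log\frac{\widehat s_{gj}^{\,2}}{s_{gj}^2}+\frac{(\widehat\mu_{gj}-v_j^{\rm T}\mu_g)^2}{s_{gj}^2}\Big\}.$$
Given $V$, each term has expectation at most $C/m$. Pinsker's inequality finishes the proof. □

*Proof of Proposition 2.* In group $g$, let $x=(w,\ \beta^{\rm T}w+z+t1\{g=2\})$ with $(w,z)\sim\mathcal N(0,I_p)$. Every pair in $\mathcal C(\theta)$ has $\mu_1'=0$, $\|\mu_2'\|_2\ge t/\sqrt2$ and $\Sigma'_1=\Sigma_2'\preceq2I$. For large $t$, thresholding $\|x\|_2$ at $t/4$ shows that $\mathcal R_{0,0}(\theta)\le\alpha$ for all $\beta$.

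Fix such a $t$ and draw $\beta\sim\mathcal N(0,\tau I)$. The vectors $w$ of the training and test observations number at most $p-1$, so their Gram matrix $G$ is almost surely nonsingular. Given these vectors, the last coordinates are jointly normal with covariance $I+\tau G$. The test label shifts their mean by a fixed vector. As $\tau\to\infty$, the total variation distance between the two labels tends to zero by dominated convergence. The average error of $h$ is therefore eventually at least $\min_g\pi_g-\alpha$. □

## Appendix B Proofs of main theorems

We use the Donsker–Varadhan inequality
$$\int f\,dP\le{\rm KL}(P,Q)+\log\int e^f\,dQ.\tag{B.1}$$
Theorem 1 follows from Proposition 1 and the next result.

**Theorem 3.** *In the setting of Theorem 1, $\mathbb ER^*(\theta_V)\le\mathcal R_{n_1,n_2}(\theta)+C\varepsilon$.*

*Proof.* We may assume that $\varepsilon$ is below a small constant, so that $m\ge Cp$. Let $\kappa^2=(\mu_2-\mu_1)^{\rm T}\Sigma_2^{-1}(\mu_2-\mu_1)$, which is affine invariant.

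Suppose first that $\kappa>m/p$. Some affine function of $x$ is distributed as $\mathcal N(\kappa,1)$ under $P_2$ and is centered under $P_1$. Assign $x$ to group 2 when this function is within $\kappa^{1/2}$ of $\kappa$. Every centered normal density is at most $1/|y|$ at $y$, so this rule has error at most $C\kappa^{-1/2}\le C\varepsilon$. It is a quadratic rule of rank one. Lemma 3, with $U=0$, and (A.2) give $\mathbb ER^*(\theta_V)\le C\varepsilon$.

From now on $\kappa\le m/p$. Fix a rule $h$, and let $r$ be its maximal expected error over $\mathcal C(\theta)$. We construct a prior, replace $h$ by a quadratic rule, and show that this rule has almost the same error under $\theta$ and $\theta_V$.

**1. A prior with a symmetric posterior.** Take an affine image $\theta^0$ of $\theta$ with $\mu_1^0=0$ and $\Sigma_1^0=I$. Its sample covariance matrices are distributed as the second moment matrices of $k_g=n_g+4m-1$ independent vectors $z_{gi}\sim\mathcal N(0,\Sigma_g^0)$. Divide the vectors of each group into four blocks, of sizes $m$, $n_g+m-1$, $m$ and $m$.

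Let $T=m^{-1}\sum_{i\le m}z_{1i}z_{1i}^{\rm T}$, and let $O$ be an independent Haar orthogonal matrix. Put
$$\Gamma=T^{1/2}O,\qquad\xi_{gi}=\Gamma^{-1}z_{gi},\qquad S_g=k_g^{-1}\sum_i\xi_{gi}\xi_{gi}^{\rm T}.$$
In the rest of the proof, $\theta$ denotes the random image of $\theta^0$ under $\Gamma^{-1}$. The value of $R^*(\theta_V)$ is unaffected, because the data and the parameters undergo the same map.

The first block of group 1, arranged as a matrix $\Xi$, is uniform on $\{\Xi\Xi^{\rm T}=mI\}$ and independent of $\Gamma$. By the Wishart density and the polar decomposition, $\Gamma$ has density proportional to
$$|\det\Gamma|^{m-p}\exp\{-m\,{\rm tr}(\Gamma\Gamma^{\rm T})/2\}.$$
Given $\Gamma$ and $\Xi$, all other $\xi_{gi}$ are independent with distribution $\mathcal N(0,\Sigma_g)$. Hence the density of $\Gamma$ given $\xi=(\xi_{gi})$ is proportional to
$$|\det\Gamma|^{k_1+k_2-p}\exp\Big[-\frac12\sum_gk_g\,{\rm tr}\{(\Sigma_g^0)^{-1}\Gamma S_g\Gamma^{\rm T}\}\Big].$$
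For $F\in\mathcal J$, the map $\Gamma\mapsto\Gamma F$ preserves this distribution and sends $\Sigma_g$ to $F\Sigma_gF^{\rm T}$. By (A.1) and Jensen's inequality,
$$\mathbb E\Psi(\xi,D_g)\le\mathbb E\Psi(\xi,\Sigma_g)\tag{B.2}$$
for every nonnegative $\Psi$ that is convex in its second argument.

Let $M_g$ be the second moment matrix of the first block, so that $M_1=I$. Define the event
$$\mathcal E=\{M_g/2\preceq\Sigma_g\preceq2M_g\text{ for }g=1,2\}.$$
By Lemma 1, ${\rm pr}(\mathcal E^c)\le Ce^{-cm}$. On $\mathcal E$ we have $\theta\in\mathcal C(\theta^0)$. Conditioning on $\mathcal E$ does not change the distribution of the other blocks given $\theta$. We write $\mathbb E'$ for expectation given $\mathcal E$.

Put $k=n_2+m$. Given $\Gamma$ and $\xi$, draw $\nu\sim\mathcal N(\mu_2,\Sigma_2/k)$. The inverse Helmert transformation turns $\nu$ and the second block of group 2 into $k$ independent observations from $P_2$. The second block of group 1 is already a sample from $P_1$. Train $h$ on $n_1$ and $n_2$ of these observations. Then $\mathbb E'R_\theta(h)\le r$. If $h$ is randomized, fix a seed for which this inequality holds.

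**2. Replacing $h$ by a quadratic rule.** This step is carried out conditionally on $\mathcal E$. Let $\mathcal F_j$ be generated by $\nu$, the first two blocks, and the first $3j$ vectors of the third block of both groups. Let $y_g$ be a fresh draw from $\mathcal N(0,\Sigma_g)$. Denote its density given $\Sigma_g$ by $p_g$, and its density given $\mathcal F_j$ by $f_{gj}$. The numbers
$$H_j=\sum_g\mathbb E'\log\{p_g(y_g)/f_{gj}(y_g)\}$$
are nonnegative and nonincreasing. Among $\mathcal F_0$-measurable densities, $f_{g0}$ maximizes the expected log-likelihood. Comparing it with $\mathcal N(0,M_g)$ gives
$$H_0\le C\sum_g\mathbb E'\|\Sigma_g^{-1/2}M_g\Sigma_g^{-1/2}-I\|_F^2\le Cp^2/m .$$
Thus $H_j-H_{j+1}\le Cp^2/m^2$ for some $j<\lfloor m/3\rfloor$.

Apply Lemma 2 conditionally on $\mathcal F_j$. It gives $\mathcal F_{j+1}$-measurable normal densities $\widetilde f_g$ with $\mathbb E'\log\{\widetilde f_g(y_g)/f_{gj}(y_g)\}\ge0$. Consequently,
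$$\sum_g\mathbb E'\,{\rm KL}(f_{g,j+1},\widetilde f_g)\le H_j-H_{j+1}\le Cp^2/m^2.\tag{B.3}$$

Let $\theta^\dagger$ be the pair with densities $\widetilde f_1$ and $\widetilde f_2(\cdot-\nu)$. Every $\mathcal F_{j+1}$-measurable classifier $h'$ satisfies
$$|\mathbb E'R_\theta(h')-\mathbb E'R_{\theta^\dagger}(h')|\le C(p/m)^{1/2}.$$
Indeed, replacing $\mu_2$ by $\nu$ costs at most $(p/k)^{1/2}$ in expected total variation. Averaging over $\Sigma_g$ given $\mathcal F_{j+1}$ then produces the densities $f_{1,j+1}$ and $f_{2,j+1}(\cdot-\nu)$, to which we apply (B.3) and Pinsker's inequality.

Let $h^\dagger$ be the Bayes rule for $\theta^\dagger$. It is quadratic, and it depends only on $\nu$ and the first three blocks. On data where it is undefined, let it be constant. Using the last display for $h^\dagger$ and for $h$,
$$\mathbb ER_\theta(h^\dagger)\le r+C(p/m)^{1/2}.\tag{B.4}$$

**3. Comparing $\Sigma_g$ with $D_g$ along $h^\dagger$.** Let $U_g(\nu)$ be the matrix of Lemma 3 for the quadratic part of $h^\dagger$ and $M=M_g$. Its dependence on the first three blocks is suppressed. We claim that
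$$\mathbb E\big[\,|{\rm tr}\,U_g(\nu)(\Sigma_g-D_g)|\,1_{\mathcal E}\big]\le C\varepsilon.\tag{B.5}$$

Let $\bar S_g$ be the second moment matrix of the fourth block. On $\mathcal E$, $\|\Sigma_g^{1/2}U_g(u)\Sigma_g^{1/2}\|_F\le2$ for every $u$. The chi-squared moment generating function gives
$$\mathbb E_4\exp\{\lambda\,{\rm tr}\,U_g(u)(\bar S_g-\Sigma_g)\}\le\exp(C\lambda^2/m)\qquad(|\lambda|\le m/8),\tag{B.6}$$
where $\mathbb E_4$ integrates over the fourth block only. In particular, (B.5) holds with $\bar S_g$ in place of $D_g$. It remains to bound ${\rm tr}\,U_g(\nu)(\bar S_g-D_g)$.

Let $Q=\mathcal N(0,\tau M_2)$ with $\tau=(m/p)^2$. Lemma 1 and $\kappa\le m/p$ give
$$\mathbb E\,{\rm KL}\{\mathcal N(\mu_2,\Sigma_2/k),Q\}\le Cp+(p/2)\log(k\tau)\le Cm\varepsilon^2 .$$
Put $\lambda=m\varepsilon$, and define the nonnegative function
$$\Psi(\xi,\Sigma)=\log\int\exp\{\lambda|{\rm tr}\,U_g(u)(\bar S_g-\Sigma)|\}\,Q(du),$$
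which is convex in $\Sigma$. Applying (B.1) conditionally on $(\Gamma,\xi)$, and then (B.2), we obtain
$$\lambda\,\mathbb E|{\rm tr}\,U_g(\nu)(\bar S_g-D_g)|\le Cm\varepsilon^2+\mathbb E\Psi(\xi,D_g)\le Cm\varepsilon^2+\mathbb E\Psi(\xi,\Sigma_g).$$

On $\mathcal E$, Jensen's inequality and (B.6) give $\mathbb E_4\Psi(\xi,\Sigma_g)\le\log2+Cm\varepsilon^2$. On $\mathcal E^c$ we use
$$\Psi(\xi,\Sigma_g)\le\lambda\|M_g^{-1/2}(\bar S_g-\Sigma_g)M_g^{-1/2}\|_F .$$
By Lemma 1 this norm has second moment at most $Cp^2$, so $\mathcal E^c$ contributes at most $C\lambda pe^{-cm}\le C$. Since $m\varepsilon^2\ge1$, division by $\lambda$ proves (B.5).

**4. Conclusion.** Lemma 3, (A.2) and (B.5) give $\mathbb E|R_{\theta_V}(h^\dagger)-R_\theta(h^\dagger)|\le C\varepsilon$. With (B.4),
$$\mathbb ER^*(\theta_V)\le\mathbb ER_{\theta_V}(h^\dagger)\le r+C\varepsilon .$$
Take the infimum over $h$. □

*Proof of Theorem 2.* It suffices to show that
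$$R^*(\theta_V)-R^*(\widetilde\theta)\to0\quad\text{in probability}\tag{B.7}$$
whenever $S_g$ has $k_g=n_g\{1+o(1)\}$ degrees of freedom. Proposition 1 then gives the statement on $\widehat h$. By invariance of $\widehat h$, it also gives the upper bound on $\mathcal R_{n_1,n_2}(\theta)$. Theorem 3 with $m=\lceil(np)^{1/2}\rceil$ gives the lower bound.

The Bhattacharyya bound reads
$$-\log R^*(\theta)\ge\sum_j\Big\{\frac{\delta_j^2}{8+4\gamma_j}+\frac12\log\frac{1+\gamma_j/2}{(1+\gamma_j)^{1/2}}\Big\}.$$
Hence $\|\delta\|_2$, $\|\Delta\|_F$ and $\|(I+\Delta)^{-1}\|_2$ are bounded. Assumption 1 gives $\sigma\to0$ and $p\sigma^2\to\infty$, so $\bar\gamma=o(\sigma)$.

Write $S_1=I+E_1$ and $S_2=K(I+E_2)K$, where $K=(I+\Delta)^{1/2}$. Put $W=(E_2-E_1)/\sigma$. Let $\Pi$ project onto the coordinates with $|\gamma_j|>\sigma(p\sigma^2)^{-1/4}$. It has rank $o(p)$, and $\|(I-\Pi)\Delta\|_2=o(\sigma)$. By passing to subsequences, we may assume that the conclusions of Lemma 4 hold almost surely.

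Normalize $\|v_j\|_2=1$, and write $S_2v_j=(1+\sigma\ell_j)S_1v_j$ with $\ell_1\ge\dots\ge\ell_p$. Put $a_j=v_j^{\rm T}\Delta v_j$. Then $\theta_V$ is a linear image of the pair $\mathcal N(0,I)$, $\mathcal N\{V^{\rm T}\delta,I+{\rm diag}(a)\}$. Since $\|E_g\|_2=\mathcal O(\sigma)$, Weyl's inequality gives, in operator norm,
$$V^{\rm T}V=I+\mathcal O(\sigma),\qquad V^{\rm T}\Delta V=\sigma\,{\rm diag}(\ell)+\mathcal O(\sigma)=\Delta+\mathcal O(\sigma).\tag{B.8}$$

**1. Individual variances.** We show that $a_j-\widetilde\gamma_j=o(\sigma+|\gamma_j|)$ uniformly in $j$. It suffices to consider sequences of indices with $\gamma_j/\sigma\to t\in[-\infty,\infty]$. If $t$ is infinite, use (B.8). Otherwise we may assume $\ell_j\to\ell\in\mathbb R$.

We first identify $\ell$. Let $\omega$ be the semicircle distribution on $[-2,2]$. For $|y|>2$, the function $\rho(y)=\int(y-x)^{-1}\omega(dx)$ satisfies $y=\rho+1/\rho$ and $|\rho|<1$.

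Fix $y>2$. The number of $\ell_i$ above $y$ is the number of positive eigenvalues of $S_2-(1+\sigma y)S_1$. For unit vectors $u$,
$$u^{\rm T}\{S_2-(1+\sigma y)S_1\}u=u^{\rm T}\{\Delta-\sigma(yI-W)\}u+\mathcal O(\sigma\|\Delta u\|_2+\sigma^2).$$
The remainder is $o(\sigma+u^{\rm T}|\Delta|u)$, where $|\Delta|={\rm diag}(|\gamma_i|)$. So the matrix lies between two matrices of the form $\sigma(H-G^{-1})$, with
$$H=\Pi\{\Delta\pm o(1)|\Delta|\}/\sigma,\qquad G=[\{y\mp o(1)\}I-W]^{-1}.$$
The number of positive eigenvalues of $H-G^{-1}$ equals the number of eigenvalues of $(\Pi G\Pi)^{1/2}H(\Pi G\Pi)^{1/2}$ above one. By Lemma 4, $\Pi G\Pi=\rho(y)\Pi+o(1)$. Hence, eventually, $\ell_j>y$ if $t\rho(y)>1$, and $\ell_j\le y$ if $t\rho(y)<1$. The case $y<-2$ is symmetric. We conclude that $\ell=t+1/t$ if $|t|>1$, and $|\ell|\le2$ otherwise.

Next put $v=v_j$. The eigenvalue equation gives $\Delta v=\mathcal O(\sigma)$, so $K^{\pm1}v=v+\mathcal O(\sigma)$. Multiplying that equation by $K^{-1}$ gives
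$$(\ell I-W)v=\sigma^{-1}\{K^{-1}\Delta v+(I-K^{-1})E_1v\}+o(1).$$
Let $u$ be the projection by $\Pi$ of the first term on the right. Then $u$ is bounded, and
$$(\ell I-W)v=u+o(1),\qquad a_j/\sigma=v^{\rm T}u+o(1).$$

If $|\ell|\le2$, apply $f(W)$ to the first equation, with $f(x)=(|\ell-x|+\alpha)^{-1}$. Lemma 4 gives $\|u\|_2^2\int f^2d\omega\le1+o(1)$. The integral diverges as $\alpha\downarrow0$, including at $\ell=\pm2$. Thus $u\to0$ and $a_j/\sigma\to0$.

If $|\ell|>2$, then $v=(\ell I-W)^{-1}u+o(1)$. Lemma 4 gives
$$1=-\rho'(\ell)\|u\|_2^2+o(1),\qquad a_j/\sigma=\rho(\ell)\|u\|_2^2+o(1).$$
Hence $a_j/\sigma\to-\rho(\ell)/\rho'(\ell)=t-1/t$. In both cases the limit agrees with that of $\widetilde\gamma_j/\sigma$.

**2. Convergence of $\|a-\widetilde\gamma\|_2$ to zero in probability.** Fix $\alpha\in(0,1)$. Let $\Delta'$ keep the entries of $\Delta$ with $|\gamma_j|>\alpha\sigma$, and let $\Delta^\circ$ be the traceless part of $\Delta-\Delta'$. The nuclear norm of $\Delta'$ is at most $C/(\alpha\sigma)$, and $\|\Delta^\circ\|_2\le2\alpha\sigma$. Write $a-\widetilde\gamma=x'+x^\circ$, where
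$$x'_j=v_j^{\rm T}\Delta'v_j-p^{-1}{\rm tr}\,\Delta'-\gamma_j(1-\sigma^2/\gamma_j^2)_+,\qquad x_j^\circ=v_j^{\rm T}\Delta^\circ v_j .$$
Then $\|x'\|_1\le C/(\alpha\sigma)$ and $\|x'\|_2\le C$. Part 1 gives $(a-\widetilde\gamma)^{\rm T}x'\to0$, and therefore
$$\|a-\widetilde\gamma\|_2\le\|x^\circ\|_2+o(1).$$

To bound $x^\circ$, replace $\Delta$ by $O\Delta O^{\rm T}$, with $O$ Haar on $SO(p)$. Then $\|x^\circ\|_2$ has the same distribution as
$$\psi(O,V)=\|{\rm diag}(V^{\rm T}O\Delta^\circ O^{\rm T}V)\|_F .$$
The mutual information between $O$ and $(S_1,S_2)$ is at most $k_2\,{\rm KL}\{\mathcal N(0,I+\Delta),\mathcal N(0,I)\}\le Cn$.

For fixed $V$ with $\|V\|_2\le2$, the function $\psi(\cdot,V)$ is $C\alpha\sigma$-Lipschitz in the Frobenius norm. Its Haar second moment is $2\|\Delta^\circ\|_F^2/(p+2)$. A centered $L$-Lipschitz function on $SO(p)$ has moment generating function at most $\exp(CL^2\lambda^2/p)$ (Meckes, 2019, Chapter 5). Applying (B.1) to the posterior of $O$ and optimizing over $\lambda$,
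$$\mathbb E[\|x^\circ\|_2\,1\{\|V\|_2\le2\}]\le Cp^{-1/2}+C\alpha\sigma(n/p)^{1/2}\le o(1)+C\alpha .$$
Since $\alpha$ is arbitrary, the claim follows.

**3. The Bayes error.** By part 2, we may replace $a$ by $\widetilde\gamma$ at a vanishing cost in total variation. It remains to replace $b=V^{\rm T}\delta$ by $\delta$.

Let $\widetilde\Delta={\rm diag}(\widetilde\gamma)$. By (B.8), $V$ is within $\mathcal O(\sigma)$ of an orthogonal matrix $V_0$, and $V_0\widetilde\Delta V_0^{\rm T}=\widetilde\Delta+\mathcal O(\sigma)$. Hence
$$b^{\rm T}f(\widetilde\Delta)b-\delta^{\rm T}f(\widetilde\Delta)\delta\to0$$
for every continuous $f$ on $(-1,\infty)$.

For positive densities $p_1,p_2$, the Fourier transform of $e^{-|x|/2}$ gives
$$\int\min(\pi_1p_1,\pi_2p_2)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\pi_1^{1-s}\pi_2^s\int p_1^{1-s}p_2^s}{1/4+y^2}\,dy,\qquad s=1/2+iy .$$
In our case the inner integral has modulus at most one. It depends on $b$ only through the factor
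$$\exp\big[-s(1-s)\,b^{\rm T}\{I+(1-s)\widetilde\Delta\}^{-1}b/2\big].$$
Dominated convergence proves (B.7). □

## Appendix C Supporting lemmas

The first lemma lists standard Wishart facts (Davidson and Szarek, 2001; von Rosen, 1988).

**Lemma 1.** *Let $M$ be the second moment matrix of $k\ge Cp$ independent $\mathcal N(0,I_p)$ vectors. With probability at least $1-2e^{-kt^2/2}$, all eigenvalues of $M^{1/2}$ are within $(p/k)^{1/2}+t$ of one. Moreover,*
$$\mathbb E\|M-I\|_2\le C(p/k)^{1/2},\quad\mathbb E\|M-I\|_F^2=p(p+1)/k,\quad\mathbb EM^{-1}\preceq2I,\quad\mathbb E\,{\rm tr}M^{-2}\le Cp .$$

**Lemma 2.** *Let $\Sigma$ be random in a compact set of positive definite matrices. Given $\Sigma$, let $y,y_1,y_2,y_3$ be independent $\mathcal N(0,\Sigma)$ vectors, and let $f$ be the marginal density of $y$. There is a normal density $\widetilde f$, depending only on $f$ and $y_1,y_2,y_3$, such that $\mathbb E\log\widetilde f(y)\ge\mathbb E\log f(y)$.*

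*Proof.* Let $T$ be the Knothe–Rosenblatt map from $f$ to the standard normal density $\phi$. Its $j$th component is $\Phi^{-1}$ applied to the conditional distribution function of coordinate $j$ given the earlier coordinates. It is smooth, and its Jacobian $\nabla T$ is lower triangular with positive diagonal. Also $f=\phi(T)\det\nabla T$ and $\mathbb E\|T(y)\|_2^2=p$.

For $u$ on the unit sphere of $\mathbb R^3$, put $y_u=\sum_iu_iy_i$. Given $\Sigma$, it has the same distribution as $y$. With $du$ the uniform probability measure, define
$$L=\int\nabla T(y_u)\,du,\qquad\widetilde f(x)=\phi(Lx)\det L .$$
Jensen's inequality for each diagonal entry gives $\mathbb E\log\det L\ge\mathbb E\log\det\nabla T(y)$. It remains to show, conditionally on $\Sigma$, that
$$\mathbb E\|Ly\|_2^2\le\mathbb E\|T(y)\|_2^2 .$$

Take one component of $T$ and change variables so that $\Sigma=I$. We need
$$\mathbb E\Big\|\int\nabla t(y_u)\,du\Big\|_2^2\le\mathbb E\,t(y)^2$$
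for smooth, square integrable $t$. By smooth cutoffs and Fatou's lemma, we may assume that $t$ has compact support.

Let $t=\sum_kt_k$ be the Hermite expansion. The gradient of $t_k$ lies in the Hermite space of degree $k-1$, and $\mathbb E\|\nabla t_k\|_2^2=k\,\mathbb Et_k^2$. The vectors $y_u$ and $y_{u'}$ have correlation $u^{\rm T}u'$, which is uniform on $[-1,1]$ under $du\,du'$. The left side therefore equals
$$\sum_{k\ge1}\frac k2\int_{-1}^1x^{k-1}dx\;\mathbb Et_k^2=\sum_{k\text{ odd}}\mathbb Et_k^2\le\mathbb Et^2 .\qquad\Box$$

The next lemma compares normal distributions that may be far apart in total variation.

**Lemma 3.** *Let $q(x)=x^{\rm T}Bx+b^{\rm T}x+b_0$ with $B$ symmetric, and let $M/2\preceq\Sigma\preceq2M$. Obtain $Z$ from a spectral decomposition of $M^{1/2}BM^{1/2}$ by deleting five terms with eigenvalues of largest modulus, or all terms if $p\le5$. Put $U=M^{-1/2}ZM^{-1/2}/\|Z\|_F$, with $U=0$ if $Z=0$. If $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_2\le\eta$, then for every $\mu$*
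$$|\mathcal N(\mu,\Sigma)(q>0)-\mathcal N(\mu,\Sigma')(q>0)|\le C\{\eta+|{\rm tr}\,U(\Sigma'-\Sigma)|\}.$$

*Proof.* We may assume $\eta\le1/2$, $\mu=0$, $\Sigma=I$ and $\Sigma'=I+E$. Let $\tau=\|Z\|_F$. Then $B=B_0+\tau U$, with ${\rm rank}(B_0)\le5$ and $\|U\|_F\le2$. The Frobenius distance from $B$ to the matrices of rank at most five is at least $\tau/2$.

Let $E'$ be the compression of $E$ to the orthogonal complement of ${\rm range}(B_0)+\mathbb Rb$. The matrix $E-E'$ has rank at most 12, so $\|E-E'\|_F\le C\eta$. Replacing $E$ by $E'$ thus costs at most $C\eta$ in total variation. If $\tau=0$, this finishes the proof.

Otherwise, for $t\in[0,1]$ let $K_t=(I+tE')^{1/2}$ and $B_t=K_tBK_t=B_0+\tau K_tUK_t$. For standard normal $z$ we have $q(K_tz)=z^{\rm T}B_tz+b^{\rm T}z+b_0$. The derivative $\dot B_t$ satisfies
$$\|\dot B_t\|_F\le C\eta\tau,\qquad|{\rm tr}\,\dot B_t|=\tau|{\rm tr}\,UE'|\le\tau(|{\rm tr}\,UE|+C\eta).$$

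Order the eigenvalues $\lambda_j$ of $B_t$ by decreasing modulus. Then $c\tau^2\le\sum_{j>5}\lambda_j^2\le C\tau^2$. In each of the five residue classes of $j$ modulo 5, the $\lambda_j^2$ sum to at least $\sum_{j>5}\lambda_j^2/5$. Hence
$$\prod_j(1+4s^2\lambda_j^2)^{-1/4}\le(1+cs^2\tau^2)^{-5/4}.$$

Let $\chi_t(s)$ be the characteristic function of $q(K_tz)$. Put $G=(I-2isB_t)^{-1}$ and $w=isGb$. Gaussian integration gives
$$|\chi_t(s)|=e^{-\|w\|_2^2/2}\prod_j(1+4s^2\lambda_j^2)^{-1/4},\qquad\partial_t\chi_t(s)=is\,\chi_t(s)\{{\rm tr}(\dot B_tG)+w^{\rm T}\dot B_tw\}.$$
Since $\|G-I\|_F\le C(1+|s|\tau)$ and $\|w\|_2^2e^{-\|w\|_2^2/2}\le1$,
$$\frac{|\partial_t\chi_t(s)|}{|s|}\le C(\eta+|{\rm tr}\,UE|)\,\frac{\tau(1+|s|\tau)}{(1+cs^2\tau^2)^{5/4}} .$$
The integral of the last fraction over $s$ is a finite constant. Integrating over $t$ and applying the Fourier inversion formula for distribution functions proves the lemma. □

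**Lemma 4.** *In the proof of Theorem 2, $\|E_g\|_2\le3\sigma$ with probability tending to one. Moreover, in probability, $\|W\|_2\to2$ and*
$$\Big\|\Pi f(W)\Pi-\Pi\int f\,d\omega\Big\|_2\to0\qquad\text{for every continuous }f.$$

*Proof.* The spectral distribution of $(k_g/p)^{1/2}E_g$ converges to $\omega$ (Bai and Yin, 1988). Its norm is at most $2+o(1)$ in probability by Lemma 1, which gives the first claim.

Its ordered eigenvalues are therefore uniformly close to those of a matrix from the Gaussian orthogonal ensemble with limiting spectrum $[-2,2]$. Both matrices are orthogonally invariant. Giving them the same Haar eigenvectors couples them within $o(1)$ in operator norm. Doing this independently for $g=1,2$ shows that $W$ is within $o(1)$ of another such Gaussian matrix. Hence $\|W\|_2\to2$ and $p^{-1}{\rm tr}f(W)\to\int f\,d\omega$.

Given the spectrum of $W$ and a unit vector $u$, concentration on the sphere gives
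$${\rm pr}\{|u^{\rm T}f(W)u-p^{-1}{\rm tr}f(W)|>t\}\le2\exp\{-cpt^2/\|f(W)\|_2^2\}.$$
The unit sphere in the range of $\Pi$ has a $1/4$-net of size at most $9^{{\rm rank}(\Pi)}=e^{o(p)}$. A union bound finishes the proof. □
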